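# First-order transfer of optimal feedback from regularized Reinforcement Learning to diffusions with controlled volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when the optimal feedback policy of an entropy-regularized Markov decision process, with time step $h$ and temperature $\lambda\ge0$, is run on the underlying uniformly elliptic diffusion. The action may enter both the drift and the volatility. The loss is $O(h+\lambda|\ln\lambda|)$ for $C^2$ rewards and $O(\sqrt h+\lambda|\ln\lambda|)$ for Lipschitz rewards, and these orders are sharp. No continuity or uniqueness of the feedback is assumed, and the discount rate is arbitrary. More generally, the continuous-time regret of any control is comparable, up to $O(h)$, to its accumulated discrete-time action gap. The proof rests on a Harnack-type inequality for this gap.

*Key words:* Bellman equations, controlled volatility, reinforcement learning, feedback control, Evans–Krylov estimate.

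*AMS subject classifications:* 35J60, 49L20, 60J60, 93E20.

## 1. Introduction

This paper concerns the discounted control of a nondegenerate diffusion
$$dX_t=b(X_t,\nu_t)\,dt+\sigma(X_t,\nu_t)\,dB_t,$$
where the action $\nu_t$ changes the noise as well as the drift. Uncertain volatility models and temperature control for Langevin dynamics [GXZ] have this feature.

A reinforcement learning (RL) algorithm that observes the system every $h$ units of time solves a Markov decision process (MDP), often with an entropy bonus of weight $\lambda$. At best it returns the optimal feedback $\pi_h^{*,\lambda}$ of that MDP. Pham, Zhang and Zhu [PZZ] asked how this feedback performs in continuous time. Write $v$ for the optimal value and $v[\pi]$ for the value of a feedback $\pi$. For uncontrolled volatility, a large discount rate and an $N$-dimensional action set, they proved
$$v-v[\pi_h^{*,\lambda}]\le C\lambda|\ln\lambda|+C\lambda^{-N}h|\ln h|. \tag{1.1}$$
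The best choice of $\lambda$ gives $h^{1/(N+1)}|\ln h|$. They interpret this rate as a limit of the MDP approach, and contrast it with the order $h$ of the PDE-based method in [ZZZ].

Controlled volatility changes the nature of the question. The preferred action now depends on second differences of the MDP value at scale $\sqrt h$, so even an $O(h)$ error in values does not show that this action is nearly optimal. The general theory gives only $v\in C^{2,\alpha}$ for a small $\alpha$. The closed-loop diffusion coefficient may be discontinuous, in which case Gaussian density bounds and even weak uniqueness can fail [Na].

**Contributions.** The first contribution is the sharp rate. The assumptions are stated in Section 2, and Theorem 6.2 is the full version.

**Theorem 1.1.** *Assume* (H1)(H2), *with a reward of class $C^s$ in the state, $1\le s\le2$. If $\lambda>0$, assume also* (H3). *There is $C$ such that for all $h\in(0,1]$ and $\lambda\in[0,\frac12]$,*
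$$0\le v-v[\pi_h^{*,\lambda}]\le C\big(h^{s/2}+\lambda|\ln\lambda|\big).$$
*The bound holds for every weak solution of the closed-loop equation. Neither term can be improved uniformly over this class of problems.*

Since $2\sqrt h\le\lambda+h/\lambda$, the Lipschitz case $s=1$ already implies (1.1) for $h,\lambda\le\frac12$. For $s=2$, the ordinary MDP produces a first-order policy in every action dimension, with or without a small entropy bonus.

The second contribution applies to arbitrary controls. Let $G(x,u)\ge0$ be the optimal Q-value of the best action at $x$, minus that of $u$, divided by $h$, in the unregularized MDP. Let $\hat X$ be a proxy for the state with accuracy $\varepsilon$. For $C^2$ rewards, Theorem 5.1 shows that the payoff $J$ of any control satisfies
$$v(x)-J+h+\varepsilon^2\ \asymp\ \mathbb E\int_0^\infty e^{-\beta t}G(\hat X_t,\nu_t)\,dt+h+\varepsilon^2. \tag{1.2}$$
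This is a version of the performance difference lemma [KL] in which the two sides refer to different time steps. It shows that the optimal policy of the unregularized MDP can be executed with another step $h'$, a delay $\theta$, or a state quantizer of mesh $\varepsilon$, at a total loss $O(h+h'+\theta+\varepsilon^2)$. Theorem 5.1 also covers approximate solutions of the Bellman equation.

The proof compares two spatial scales. At every scale $\rho\gg\sqrt h$, the regret is comparable, up to $O(\rho^2)$, to the accumulated $\rho$-average of $G$. On the other hand, the oscillation of $G(\cdot,u)$ is controlled by the average of $G(\cdot,u)$ itself (Proposition 4.3). Where $u$ is greedy, the small-scale average is therefore a small fraction of the large-scale one. Hence the regret of a greedy policy is at most a small fraction of itself plus $O(h)$. The Hölder exponent $\alpha$ affects only the constant.

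**Related works.** For optimal *values* under piecewise constant controls, Krylov [K2] obtained the order $h^{1/6}$ and Jakobsen, Picarelli and Reisinger [JPR] the order $h^{1/4}$, allowing degenerate noise and Lipschitz data. The latter also obtain the order $h$ under a smoothness assumption on the discrete value function. Near-optimality of MDP policies executed on their own time grid is studied in [BK, PY]. Jia, Ouyang and Zhang [JOZ] prove first-order weak convergence for the sampling of a fixed stochastic policy under regularity assumptions on the coefficients and the policy. I know of no earlier rate for the MDP-optimal feedback run in continuous time under general controlled volatility.

The exploratory formulation is from [WZZ], and its $\lambda|\ln\lambda|$ bias is from [TZZ]. The rescaled advantage goes back to [Ba], and its continuous-time counterpart is the $q$-function of [JZ].

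Several ingredients of the proof are classical. Mollifying a discrete value function is the basis of Krylov's method [K2]. Section 3 uses Caffarelli's compactness iteration [CC], stopped at the microscopic scale as in [AL], and the stability argument of [BS]. Related regularity results exist for difference equations [KT, Ho] and for dynamic programming equations with bounded increments [ABP, BPR]. Lemma 4.2 is a Bernstein-type computation.

**Outline.** Section 2 sets up the control problems. Section 3 proves regularity estimates that are uniform in the time step. Section 4 establishes the Harnack-type inequality, and Section 5 derives (1.2). Section 6 proves the upper bound in Theorem 1.1. Sharpness is shown in Appendix A.

## 2. Preliminaries

### 2.1. The classical optimal control problem

Fix a discount rate $\beta>0$ and write $\Sigma=\sigma\sigma^T$. We use the following conditions.

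**(H1)** $U\subset\mathbb R^N$ is compact, and $b$, $\Sigma$ and the reward $r$ are continuous on $\mathbb R^d\times U$.

**(H2)** There is $M\ge1$ such that $\Sigma\ge M^{-1}I$ and $\|b(\cdot,u)\|_{C^2},\|\Sigma(\cdot,u)\|_{C^2}\le M$ for all $u$. For some $s\in[1,2]$, we have $\|r\|_{C^s}:=\sup_u\|r(\cdot,u)\|_{C^s}<\infty$. For $s=1$ this denotes the bounded Lipschitz norm.

**(H3)** $b,\Sigma,r$ are $M$-Lipschitz in $u$. The reference probability measure $\mu$ on $U$ satisfies $\mu(B_t(u))\ge t^N/M$ for all $u\in U$ and $t\le1$.

Condition (H3) is used only when $\lambda>0$. Its second part holds for normalized Lebesgue measure under the cone condition of [PZZ], and for the uniform measure on a finite set.

Set $L^u=\frac12\Sigma(\cdot,u):\nabla^2+b(\cdot,u)\cdot\nabla$. By the Evans–Krylov–Safonov theory [Sa], the equation
$$\max_{u\in U}\{r(\cdot,u)+L^uv-\beta v\}=0 \tag{2.1}$$
has a unique bounded classical solution, and $\|v\|_{C^{2,\alpha}}\le C\|r\|_{C^1}$ for some $\alpha>0$.

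### 2.2. Relaxed controls

An *admissible pair* from $x$ consists of a progressively measurable $\mathcal P(U)$-valued process $\varpi$ and an Itô process $X$, on some filtered probability space. We require that $X_0=x$ and that $X$ has drift $\int b(X_t,u)\varpi_t(du)$ and covariance $\int\Sigma(X_t,u)\varpi_t(du)$. For a bounded Borel function $\Phi^u(x)$, put
$$\mathcal I[\Phi]=\mathbb E\int_0^\infty e^{-\beta t}\int_U\Phi^u(X_t)\,\varpi_t(du)\,dt,\qquad J=\mathcal I[r].$$
Itô's formula gives
$$\mathcal I[\beta\varphi-L\varphi]=\varphi(x)\qquad\text{for }\varphi\in C_b^2. \tag{2.2}$$

For each Borel feedback $\pi:\mathbb R^d\to\mathcal P(U)$ there is an admissible pair with $\varpi_t=\pi(X_t)$ [K1, Theorem 2.6.1]. We define $v[\pi](x)$ as the **infimum** of $J$ over all such pairs. By (2.1) and (2.2), $v(x)$ is the maximum of $J$ over all admissible pairs.

### 2.3. Discretely sampled processes

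Let $P_t^u$ be the semigroup of $L^u$. For $h\in(0,1]$, put $\gamma=e^{-\beta h}$ and $L_h^u=(P_h^u-I)/h$. We also set $L_0^u=L^u$. For $W\in C_b$, the *advantage*, the *action gap* and the *Bellman residual* are
$$q_W(x,u)=r(x,u)+\frac{\gamma P_h^uW(x)-W(x)}h,$$
$$G_W^u=\max_{u'}q_W(\cdot,u')-q_W(\cdot,u),\qquad\delta_W=\big\|\max_uq_W(\cdot,u)\big\|_\infty.$$
When $h=0$ we always take $W=v$ and use $q_0=r+L^uv-\beta v$ in place of $q_W$. The advantage and the gap are continuous in $(x,u)$.

The value $V_h^\lambda$ of the regularized MDP is the unique $W\in C_b$ such that
$$\lambda\ln\int_Ue^{q_W(\cdot,u)/\lambda}\mu(du)=0, \tag{2.3}$$
where the left side means $\max_uq_W$ if $\lambda=0$. Indeed, adding $h$ times the left side to $W$ defines a $\gamma$-contraction; see [PZZ, Section 3]. For $\lambda>0$ the optimal policy is
$$\pi_h^{*,\lambda}(x,du)=e^{q_W(x,u)/\lambda}\mu(du),\qquad W=V_h^\lambda.$$
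Normalizing the reference measure does not change this policy. For $\lambda=0$, we let $\pi_h^{*,0}$ be any Borel policy carried by the maximizers of $q_W$.

### 2.4. Notation and standard estimates

Write $\langle y\rangle=(1+|y|^2)^{1/2}$ and $|z|_m=\sup_y\langle y\rangle^{-m}|z(y)|$. Let $\mathcal Q$ be the space of polynomials of degree at most two, and let $|Q|$ be the largest absolute value of a coefficient of $Q$. For a kernel $\phi$, write $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$. Before Section 6, constants depend only on $d,M,\beta$ and the fixed parameters of each statement.

We use three known facts, for $t\in(0,1]$.

**(P1)** For admissible $X$ and a finite stopping time $T$, we have $\mathbb E[\sup_{t'\le t}|X_{T+t'}-X_T|^m\mid\mathcal F_T]\le C_mt^{m/2}$. The expected exit time of $X$ from a unit ball is at most $C$.

**(P2)** [Fr, MPZ] For each $A$, the density of $P_t^u$ is at least $c_At^{-d/2}$ on $\{|x-y|\le A\sqrt t\}$. The function $P_t^uz$ solves the Kolmogorov equation, and $|\nabla^jP_t^uz|_m\le C_mt^{-j/2}|z|_m$ for $j\le2$ and $m\ge0$.

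**(P3)** ([KS]; for Itô processes see [K3, Section 4].) An admissible $X$ started in $B_{1/2}$ hits a closed set $\Gamma\subset B_1$ with $|\Gamma|\ge\theta$ before leaving $B_1$, with probability at least $c(\theta)>0$.

For $\varphi\in C^2$ with derivatives of polynomial growth, $L_h^u\varphi=h^{-1}\int_0^hP_t^uL^u\varphi\,dt$. Hence, for $Q\in\mathcal Q$,
$$|\nabla^jL^uQ(y)|\le C|Q|\langle y\rangle\quad(j\le2),\qquad|L_h^uQ-L^uQ|(y)\le Ch|Q|\langle y\rangle. \tag{2.4}$$

The assumptions on the coefficients are translation invariant. For $\rho\le1$ they also hold for $\Sigma(\rho y,u)$ and $\rho b(\rho y,u)$. We mark the operators of these rescaled coefficients with a tilde, so that
$$\tilde L_\tau^u[z(\rho\,\cdot)](y)=\rho^2(L_h^uz)(\rho y),\qquad\tau=h/\rho^2. \tag{2.5}$$

## 3. Regularity properties of the MDP

In this section $h\in[0,1]$, $m\ge3$ is an integer, and $z$ is continuous on $\mathbb R^d$. If $h=0$, we assume $z\in C^2$.

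**Lemma 3.1 (Hölder estimate).** *There is $\kappa\in(0,1)$ with the following property. Suppose that $|z|_m\le1$ and that, for some $c_0\in\mathbb R$,*
$$\max_uL_h^uz\ge c_0-1,\qquad\min_uL_h^uz\le c_0+1\qquad\text{in }B_1.$$
*Then $|c_0|\le C$, and $|z(y)-z(y')|\le C(|y-y'|+\sqrt h)^\kappa$ for $y,y'\in B_{1/2}$.*

*Proof.* Let $\varphi=3\cdot2^m|y|^{2m}$. The function $z-\varphi$ attains its global maximum in $B_1$, and there $L_h^uz\le L_h^u\varphi\le C$. So $c_0\le C$, and by symmetry $c_0\ge-C$.

For $h=0$, the Hölder bound is the Krylov–Safonov theorem [GT, Corollary 9.24]. For $h$ bounded below it is trivial. Assume now that $h>0$ is small.

**Step 1.** We claim that there is $\theta>0$ with the following property. Let $\zeta:\mathbb R^d\to[0,1]$ be continuous with $\min_uL_h^u\zeta\le\theta$ in $B_1$. If $\Gamma=\{\zeta\ge\frac12\}\cap B_{1/2}$ fills at least half of $B_{1/2}$, then $\zeta\ge\theta$ in $B_{1/2}$.

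Start a process $Y$ at $y\in B_{1/2}$. On $[jh,(j+1)h)$, hold a Borel minimizer of $u\mapsto L_h^u\zeta(Y_{jh})$. Let $j^*h$ be the first grid time at or after the exit of $Y$ from $B_1$. Then $\zeta(Y_{jh})-\theta jh$ is a supermartingale up to $j^*$, and $\mathbb E[j^*h]\le C$.

Let $\Gamma'$ be the closed set of points $y'$ with $|\Gamma\cap B_{\sqrt h}(y')|\ge2^{-d-2}|B_{\sqrt h}|$. It lies in $B_{3/4}$, and Fubini's theorem gives $|\Gamma'|\ge2^{-d-2}|B_1|$. Each of the following successive events has conditional probability bounded below:

- $Y$ reaches $\Gamma'$ before leaving $B_1$, by (P3);
- it then moves by at most $C\sqrt h$ until the next grid time, by (P1);
- one step later it lies in $\Gamma$, by (P2).

Thus $Y_{jh}\in\Gamma$ for some $j\le j^*$ with probability at least $c$. Optional stopping gives $\zeta(y)\ge c/2-C\theta$, which proves the claim for small $\theta$.

**Step 2.** Fix $y_0\in B_{1/2}$, and let $\operatorname{osc}(\rho)$ be the oscillation of $z$ on $B_\rho(y_0)$. For $h^{1/4}\le\rho\le\frac12$, truncate $z$ at its infimum and supremum over $B_{2\rho}(y_0)$. By (P1), this changes $L_h^uz$ on $B_\rho(y_0)$ by at most $Ch\rho^{-4}\le C$.

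Rescale the truncated function by (2.5) and normalize it to a function $\zeta$ with values in $[0,1]$. The new time step is $h/\rho^2\le\sqrt h$. Unless $\operatorname{osc}(2\rho)\le C\rho^2$, Step 1 applies to $\zeta$ or to $1-\zeta$. Therefore
$$\operatorname{osc}(\rho/2)\le(1-\theta)\operatorname{osc}(2\rho)+C\rho^2.$$
Iterating, we get $\operatorname{osc}(\rho)\le C(\rho+h^{1/4})^{2\kappa}$ for some $\kappa>0$. The lemma follows. ∎

**Lemma 3.2 (From averages to pointwise bounds).** *There is $t_m>0$ with the following property. Let $h\le t_m^2$, and let $\chi$ be a probability density supported in $B_{t_m}$. Suppose that $|z|_m<\infty$ and that, for some $c_0\in\mathbb R$ and $K\ge0$,*
$$\max_uL_h^uz\ge c_0-K\langle y\rangle^m,\qquad\min_uL_h^uz\le c_0+K\langle y\rangle^m\qquad\text{in }\mathbb R^d.$$
*Then $|z|_m\le2|\chi*z|_m+K$.*

*Proof.* For each $y$, apply Lemma 3.1 to $z(y+\cdot)$ divided by $C\langle y\rangle^m(|z|_m+K)$. This gives $|z-\chi*z|_m\le Ct_m^\kappa(|z|_m+K)$. Choose $t_m$ so that $Ct_m^\kappa\le\frac12$. ∎

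For $a\in\mathcal P(U)$, write $L_h^a=\int L_h^u\,a(du)$, and similarly $L^a$ and $\Sigma^a$. The next result allows very negative rewards, provided that their oscillation is controlled relative to their size. This feature is needed in Section 4.

**Proposition 3.3 (Evans–Krylov estimate above the scale $\sqrt h$).** *Let $\mathcal A\subset\mathcal P(U)$, $\Lambda\ge1$ and $|z|_m\le\Lambda$. Suppose that $\sup_{a\in\mathcal A}\{L_h^az+f^a\}=0$ in $B_2$, where for all $y,y'\in B_2$,*
$$\big|\sup_af^a(y)\big|\le\Lambda,\qquad|f^a(y)-f^a(y')|\le\Lambda(|y-y'|+\sqrt h)^\kappa\big(1+|f^a(y')|\big).$$
*Then there are $\alpha=\alpha(d,M)\in(0,\kappa)$ and polynomials $Q_y\in\mathcal Q$ with $|Q_y|\le C$ such that, for $y,y'\in B_1$ and $u\in U$,*
$$|z-Q_y|(y')\le C(|y-y'|+\sqrt h)^{2+\alpha},\qquad|L_h^uz(y)-L^uQ_y(y)|\le Ch^{\alpha/2}, \tag{3.1}$$
$$|L_h^uz(y)-L_h^uz(y')|\le C(|y-y'|+\sqrt h)^\alpha. \tag{3.2}$$

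*Proof.* **Step 1.** We claim that there are $\bar\alpha\in(0,1)$ and $C_1$ such that, for each $t\in(0,\frac14)$, some $\eta\in(0,\frac12)$ has the following property. Suppose that $h\le\eta$, $|b|+|\nabla\Sigma|\le\eta$, $|\zeta|_m\le1$, and
$$\big|\sup_a\{\theta^a(y)L_h^a\zeta(y)+c^a\}\big|\le\eta,\qquad|\theta^a(y)-1|\le\eta\qquad\text{in }B_1,$$
where the $c^a$ are constants. Then $|(\zeta-Q)(t\,\cdot)|_m\le C_1t^{2+\bar\alpha}$ for some $Q\in\mathcal Q$.

Put $c_0=-\sup_ac^a$. The two inequalities of Lemma 3.1 hold for $\zeta$ with $C\eta(1+|c_0|)$ in place of $1$. So $|c_0|\le C(1+\eta|c_0|)$. For small $\eta$ this gives $|c_0|\le C$, and the Hölder estimate applies.

Consider any sequence of such data with $\eta_j\to0$. Along a subsequence, $\zeta_j\to\zeta_\infty$ uniformly on $B_{1/2}$. We may also assume that the functions $X\mapsto\sup_a\{\frac12\Sigma_j^a(0):X+c_j^a\}$ converge locally uniformly to some $F$. This $F$ is convex and uniformly elliptic, with $|F(0)|\le C$.

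Suppose $\varphi\in C_c^\infty$ touches $\zeta_\infty$ strictly from above at $y_0\in B_{1/2}$. Then $\zeta_j-\varphi$ attains its maximum over a fixed small ball at points $y_j\to y_0$. By (P1), uniformly in $a$,
$$L_{h_j}^a\zeta_j(y_j)\le L_{h_j}^a\varphi(y_j)+o(1)=\tfrac12\Sigma_j^a(0):\nabla^2\varphi(y_0)+o(1).$$
Hence $F(\nabla^2\varphi(y_0))\ge0$. Touching from below is symmetric, so $F(\nabla^2\zeta_\infty)=0$ in the viscosity sense.

The Evans–Krylov theorem [CC, Theorem 6.6] gives $Q$ with $|Q|\le C$ and $|\zeta_\infty-Q|\le C|y|^{2+\bar\alpha}$ in $B_{1/4}$. Outside $B_{1/4}$ we have $|\zeta_j-Q|\le C|y|^m$. Thus $|(\zeta_j-Q)(t\,\cdot)|_m\le Ct^{2+\bar\alpha}+o(1)$. The claim follows by contradiction, with $C_1=C+1$.

**Step 2.** Take a center in $B_1$ and translate it to $0$. Define
$$\theta^a(y)=\frac{\Lambda+1-f^a(0)}{\Lambda+1-f^a(y)}>0.$$
Then $|\theta^a-1|\le C(|y|+\sqrt h)^\kappa$ and $\theta^af^a=f^a(0)+(\Lambda+1)(\theta^a-1)$. Multiplying each term of the supremum by $\theta^a$ leaves the supremum equal to zero. So
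$$\big|\sup_a\{\theta^aL_h^az+f^a(0)\}\big|\le C(|y|+\sqrt h)^\kappa\qquad\text{in }B_1.$$

Let $e(\rho)=\rho^{-2}\min_{Q\in\mathcal Q}|(z-Q)(\rho\,\cdot)|_m$, with minimizer $Q^\rho$. Fix $0<\alpha<\min(\bar\alpha,\kappa)$, then $t$ with $C_1t^{\bar\alpha}\le t^\alpha$, and then $\eta$ from Step 1. Let $\rho_0$ be a small constant and $\sqrt{h/\eta}\le\rho\le\rho_0$. Set
$$K=e(\rho)+C\eta^{-1}\rho^\kappa(1+|Q^\rho|).$$
By (2.4) and (2.5), Step 1 applies to $(z-Q^\rho)(\rho\,\cdot)/(K\rho^2)$, with $c^a=(f^a(0)+L^aQ^\rho(0))/K$. It yields
$$e(t\rho)\le t^\alpha e(\rho)+C\rho^\kappa(1+|Q^\rho|). \tag{3.3}$$

For $\rho'\in[t\rho,\rho]$, the definition gives $e(\rho')\le Ce(\rho)$. It also shows that the coefficients of degree $j$ of $Q^\rho-Q^{\rho'}$ are at most $C\rho^{2-j}e(\rho)$. For a large $C_2$, the quantity $1+|Q^\rho|+C_2e(\rho)$ therefore grows by a factor at most $1+C\rho^\kappa$ from $\rho$ to $t\rho$. It is bounded at $\rho_0$, so it stays bounded along $\rho=t^i\rho_0$. Now (3.3) gives
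$$e(\rho)\le C\rho^\alpha,\qquad|Q^\rho|\le C\qquad\text{for all positive }\rho\in[\sqrt h,1].$$
Extending the range of $\rho$ at both ends only changes the constant. By summation, for $\sqrt h\le\rho'\le\rho$ the coefficients of degree $j$ of $Q^\rho-Q^{\rho'}$ are at most $C\rho^{2+\alpha-j}$.

**Step 3.** For a center $y$, let $Q_y$ be the polynomial at scale $\sqrt h$. If $h=0$, let $Q_y$ be the limit as $\rho\to0$, which is the Taylor polynomial of $z$. Step 2 gives the first bound in (3.1). The second follows from (2.4), because $|L_h^u(z-Q_y)(y)|\le Ce(\sqrt h)$ by (P1).

Finally, let $\rho=|y-y'|+\sqrt h$. We may assume $\rho\le1$. Both $Q_y$ and $Q_{y'}$ are within $C\rho^{2+\alpha}$ of $z$ on $B_\rho(y)$. So $|Q_y-Q_{y'}|\le C\rho^\alpha$, and (3.2) follows. ∎

## 4. A Harnack-type inequality for the action gap

Throughout this section, $h\in[0,1]$ and
$$\|r\|_{C^2}\le1,\qquad\|W-v\|_\infty\le h,\qquad\delta_W\le h. \tag{4.1}$$
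The middle condition is automatic for $h=0$. For $h>0$ it will be justified in Section 5.

Put $G^u=G_W^u$ and $f^u=r(\cdot,u)-\beta v$, so that $\|f^u\|_{C^2}\le C$. Since $|L_h^uW|\le|L_h^uv|+2\le C$, we have
$$L_h^uW+f^u=-G^u+O(h),\qquad0\le G^u\le C,\qquad\min_uG^u=0. \tag{4.2}$$

Fix $n=d+8$ and $p=2d+10$. These satisfy $n=3+p/2$ and $p>n+1+d$. Let $k=c\langle y\rangle^{-p}$ be a probability density, and let $k'=\langle y\rangle^{-2}k$. Note that $k*k\le Ck$. For $\bar k\in\{k,k'\}$, a *$\bar k$-kernel* is a smooth even function $\phi$ with $|\nabla^j\phi|\le C\bar k$ for $j\le4$. We also fix a smooth even probability density $\omega$, with support so small that Lemma 3.2 applies to $\chi=\omega*\omega$ for both $m=n$ and $m=p$.

Let $\rho\in(0,1]$ satisfy $\tau:=h/\rho^2\le\tau_0$, where $\tau_0\in(0,1)$ is a small constant. Define
$$E_\rho(x)=1+\rho^{-3}\min_{Q\in\mathcal Q}|(W-Q)(x+\rho\,\cdot)|_n,\qquad S_\rho^u=k_\rho*G^u+\rho^2E_\rho.$$
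The continuous function $E_\rho$ plays the role of the third derivative of $W$ at scale $\rho$. Let $Q^x$ be a minimizer. Comparison with the affine Taylor polynomial of $v$ shows that $\rho E_\rho\le C$ and $|Q^x(x+\cdot)|\le C$. For a $k$-kernel $\phi$,
$$|\nabla^j\phi_\rho*(W-Q^x)|(x+\rho y)\le C\rho^{3-j}\langle y\rangle^nE_\rho(x),\qquad j\le4. \tag{4.3}$$
In particular, $\|\phi_\rho*W\|_{C^2}\le C$. From $\langle y+y'\rangle\le2\langle y\rangle\langle y'\rangle$ we get
$$E_\rho(x+\rho y)\le C\langle y\rangle^nE_\rho(x),\qquad k_\rho*G^u(x+\rho y)\le C\langle y\rangle^p\,k_\rho*G^u(x). \tag{4.4}$$
The second bound also holds for $k'$, with exponent $p+2$.

The first lemma bounds the error of time discretization by the action gap itself. No bound on fourth derivatives is needed.

**Lemma 4.1 (Consistency).** *For every $\bar k$-kernel $\phi$ and every $u\in U$,*
$$\Big|L^u(\phi_\rho*W)+f^u\!\int\!\phi+\phi_\rho*G^u\Big|\le C\tau\,\bar k_\rho*G^u+C\rho^2E_\rho.$$

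*Proof.* We work at $x=0$. Let $\bar L=\frac12\Sigma(0,u):\nabla^2$, with Gaussian semigroup $\bar P_t$, and put $\bar L_\tau=(\bar P_\tau-I)/\tau$.

**Step 1.** We construct $\tilde\phi$ with $\bar L_\tau\tilde\phi=\bar L\phi$. Put $a(\xi)=\frac12\Sigma(0,u)\xi\cdot\xi$, and let $\Theta$ have Fourier transform $a/(e^a-1)$. Then $\Theta$ is even, has integral one, and lies in a bounded subset of the Schwartz space. Define
$$\tilde\phi=-\tau\bar L\phi+\Theta_{\sqrt\tau}*\phi,$$
with $\tilde\phi=\phi$ if $\tau=0$. The required identity follows by Fourier transform from $t+t/(e^t-1)=t/(1-e^{-t})$. The kernel $\tilde\phi$ is even and has the same integral as $\phi$. Taylor's formula and the evenness of $\Theta$ give
$$|\tilde\phi-\phi|\le C\tau\bar k,\qquad|\nabla^j\tilde\phi|\le C\bar k\quad(j\le2). \tag{4.5}$$

**Step 2.** Let $R=W-Q^0$ and $g=R(\rho\,\cdot)$, so that $|g|_n\le\rho^3E_\rho(0)$. For $0<t<\tau$, integration by parts gives
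$$\frac d{dt}\int(\bar P_{\tau-t}\tilde\phi)\,\tilde P_t^ug=\int\big[((\tilde L^u)^*-\bar L)\bar P_{\tau-t}\tilde\phi\big]\,\tilde P_t^ug.$$
By (H2) and (4.5), the bracket is $O(\rho\langle y\rangle k)$. Also $|\tilde P_t^ug|_n\le C|g|_n$, and $\langle y\rangle^{n+1}k$ is integrable. Averaging over $t\in(0,\tau)$ and using Step 1, we obtain
$$\Big|\int\tilde\phi\,\tilde L_\tau^ug-\int(\bar L\phi)\,g\Big|\le C\rho|g|_n.$$
For $\tau=0$ the same bound follows directly by integration by parts. Divide by $\rho^2$, and bound the drift term by (4.3). The result is
$$L^u(\phi_\rho*R)(0)=\tilde\phi_\rho*(L_h^uR)(0)+O(\rho^2E_\rho(0)).$$

**Step 3.** Since $\phi$ is even, $\phi_\rho*Q^0-Q^0\int\phi$ is constant. By (2.4) and the evenness of $\tilde\phi$,
$$L^u(\phi_\rho*Q^0)(0)+f^u(0)\!\int\!\phi=\tilde\phi_\rho*(L_h^uQ^0+f^u)(0)+O(\rho^2).$$
Add the last two displays, and apply (4.2) and (4.5). ∎

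The next lemma will bound the mean square of $E_\rho$ along any controlled trajectory.

**Lemma 4.2 (A Lyapunov function).** *Let $w=\omega_\rho*W$ and $\Psi=k_\rho*|\nabla^2w|^2$. Then $\Psi\in C_b^2$, $0\le\Psi\le C$, and for every $u\in U$,*
$$cE_\rho^2\le L^u\Psi+C+C\rho^{-2}k_\rho*G^u.$$

*Proof.* The first two assertions follow from (4.3). We prove the inequality at $x=0$. Put $T=k_\rho*|\nabla^3w|^2(0)$.

**Step 1.** We show that $E_\rho(0)^2\le C(1+T)$. Choose $Q\in\mathcal Q$ so that $\chi_\rho*Q$ is the second-order Taylor polynomial of $\chi_\rho*W$ at $0$. Then $|Q|\le C$. Put $\zeta=\rho^{-3}(W-Q)(\rho\,\cdot)$ and $c^u=L^uQ(0)+f^u(0)$. By (2.4) and (4.2),
$$\tilde L_\tau^u\zeta(y)=-\rho^{-1}\big(G^u(\rho y)+c^u\big)+O(\langle y\rangle^2).$$
Thus Lemma 3.2 applies with $c_0=-\rho^{-1}\max_uc^u$ and $K=C$. For its first inequality, take $u$ with $G^u(\rho y)=0$. For its second, take $u$ maximizing $c^u$. We obtain $E_\rho(0)\le C+2|\chi*\zeta|_n$.

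The function $\chi*\zeta$ and its first two derivatives vanish at $0$. By Jensen's inequality,
$$|\nabla^3(\chi*\zeta)(y)|^2\le\omega_\rho*|\nabla^3w|^2(\rho y)\le C\langle y\rangle^pT.$$
Since $n=3+p/2$, Taylor's formula gives $|\chi*\zeta|_n\le C\sqrt T$.

**Step 2.** Lemma 4.1 with $\phi=\partial_{ij}\omega$ gives $|L^u\nabla^2w|\le C\rho^{-2}S_\rho^u$. Let $L'$ be $L^u$ with all its coefficients frozen at $0$. By (4.3) and (4.4),
$$|L'\nabla^2w|(\rho y)\le C\rho^{-2}k_\rho*G^u(\rho y)+C\langle y\rangle^{n+1}E_\rho(0).$$
Ellipticity and the bound $|\nabla^2w|\le C$ give $L'|\nabla^2w|^2\ge M^{-1}|\nabla^3w|^2-C|L'\nabla^2w|$. Convolving with $k_\rho$, we get
$$L^u\Psi(0)\ge M^{-1}T-C\rho^{-2}k_\rho*G^u(0)-CE_\rho(0).$$
Step 1 and Young's inequality finish the proof. ∎

We now come to the central estimate. Its right side involves the gap of the given action only. The gaps of other actions may be much larger.

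**Proposition 4.3 (Harnack-type inequality).** *For all $u\in U$ and $|x'-x|<\rho$,*
$$|G^u(x')-G^u(x)|\le C\Big(\frac{|x'-x|+\sqrt h}\rho\Big)^\alpha S_\rho^u(x).$$

*Proof.* Take $x=0$, call the given action $u_0$, and put $S=S_\rho^{u_0}(0)\ge\rho^2$. We subtract from $W$ a smooth function adapted to $u_0$. We then show that the remainder has size $\rho^2S$ and satisfies the hypotheses of Proposition 3.3.

**Step 1. The smooth part.** Let $A=\frac12\Sigma(0,u_0)$ and $\bar L=A:\nabla^2$. Let $\phi=c\langle A^{-1/2}y\rangle^{-p-2}$, normalized to have integral one. Then $\phi$ and $\partial_{ij}\phi$ are $k'$-kernels, and $\phi\ge ck'$.

There is an even $\psi_0\in L^1$ with $\bar L\psi_0=\delta_0-\phi$ and $|\psi_0(y)|\le C|y|^{-p}$ for $|y|\ge1$. Indeed, in the variable $A^{-1/2}y$ the operator $\bar L$ is the Laplacian and $\phi$ becomes a radial density $\varphi(t)$. In that variable one takes
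$$\psi_0(t)=-\int_t^\infty t_1^{1-d}\int_{t_1}^\infty t_2^{d-1}\varphi(t_2)\,dt_2\,dt_1.$$
So $\psi=\chi*\psi_0$ is a $k$-kernel, and
$$\chi_\rho*(W-\phi_\rho*W)=\rho^2\bar L(\psi_\rho*W).$$

Write $\bar L=L^{u_0}-(L^{u_0}-\bar L)$. Apply Lemma 4.1 and (4.4) to the first part, and (4.3) to the second. This gives
$$\bar L(\psi_\rho*W)(\rho y)=-\Big(\int\psi\Big)\big[f^{u_0}+(L^{u_0}-\bar L)Q^0\big](\rho y)+O(S\langle y\rangle^p).$$
By (2.4), the first term on the right equals $\ell(\rho y)+O(\rho^2\langle y\rangle^3)$, where $\ell$ is affine and $|\ell|\le C$. Define
$$H=\phi_\rho*W+\rho^2\ell,\qquad\zeta=\frac{(W-H)(\rho\,\cdot)}{\rho^2S}.$$
We have shown that
$$|\chi*\zeta|_p\le C. \tag{4.6}$$

**Step 2. The equation for $\zeta$.** Define $g^u$ by
$$\tilde L_\tau^u\zeta+g^u=-G^u(\rho\,\cdot)/S. \tag{4.7}$$
Then $\max_u\{\tilde L_\tau^u\zeta+g^u\}=0$. By (4.2), $Sg^u=(L_h^uH+f^u)(\rho\,\cdot)+O(h)$.

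Put $F^u=L^uH+f^u$ and $D^u=k'_\rho*G^u+\rho^2E_\rho$. Lemma 4.1, applied to $\phi$ and to $\partial_{ij}\phi$, gives
$$F^u=-\phi_\rho*G^u+O(\tau D^u+\rho^2E_\rho),\qquad\rho^2|L^u\nabla^2H|\le CD^u.$$
By (H2) and (4.3), $\nabla^2F^u-L^u\nabla^2H=O(E_\rho)$. By (4.4), $D^u$ varies by a bounded factor on balls of radius $\rho$. Interpolation on such balls gives
$$|F^u|+\rho|\nabla F^u|+\rho^2|\nabla^2F^u|\le CD^u. \tag{4.8}$$

By (4.4) and (P1), $P_t^uD^u\le CD^u$ for $t\le h$. Also $h\le\tau D^u$. Dynkin's formula and (4.8) then yield
$$L_h^uH-L^uH=\frac1h\int_0^h(P_t^u-I)(F^u-f^u)\,dt=O(\tau D^u).$$
Therefore
$$Sg^u(y)=F^u(\rho y)+O(\tau D^u(\rho y)). \tag{4.9}$$
Since $ck'\le\phi\le Ck'$, for small $\tau_0$ we conclude that
$$-CD^u(\rho y)\le Sg^u(y)\le-cD^u(\rho y)+C\rho^2E_\rho(\rho y). \tag{4.10}$$

**Step 3. Conclusion.** By (4.4) and (4.10), $g^u\le C\langle y\rangle^n$ for every $u$. Since $D^{u_0}\le S_\rho^{u_0}$, we also have $g^{u_0}\ge-C\langle y\rangle^p$. Thus (4.7) gives
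$$\max_u\tilde L_\tau^u\zeta\ge-C\langle y\rangle^p,\qquad\tilde L_\tau^{u_0}\zeta\le C\langle y\rangle^p.$$
The function $\zeta$ has at most linear growth, so Lemma 3.2 and (4.6) give $|\zeta|_p\le C$.

On $B_2$ we have $|\sup_ug^u|\le C$. By (4.10), we also have $D^u(\rho\,\cdot)/S\le C(1+|g^u|)$ there. Together with (4.8) and (4.9), this gives
$$|g^u(y)-g^u(y')|\le C(|y-y'|+\tau)\big(1+|g^u(y')|\big),\qquad y,y'\in B_2.$$
So Proposition 3.3 applies to $\zeta$, with $\mathcal A$ the set of Dirac masses. For $|y|<1$, both $\tilde L_\tau^{u_0}\zeta$ and $g^{u_0}$ differ from their values at $0$ by at most $C(|y|+\sqrt\tau)^\alpha$. The claim follows from (4.7). ∎

**Corollary 4.4 (Comparison of two scales).** *For every positive $\rho'\in[\sqrt h,\rho]$ and every $u\in U$,*
$$G^u\le CS_\rho^u,\qquad k_{\rho'}*G^u\le G^u+C(\rho'/\rho)^\alpha S_\rho^u.$$

*Proof.* For the first bound, average Proposition 4.3 over $x'\in B_\rho(x)$. For the second, integrate it against $k_{\rho'}(x-x')$ over the same ball. Outside $B_\rho$, use $k_{\rho'}\le C(\rho'/\rho)^{p-d}k_\rho$. ∎

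## 5. Error estimates

Let $(X,\varpi)$ be admissible. We call a jointly measurable process $\hat X$ an *$\varepsilon$-proxy* if, with $p=2d+10$,
$$\mathbb E\big[\,|X_t-\hat X_t|^p\mid\hat X_t,\varpi_t\big]\le\varepsilon^p\qquad\text{for all }t. \tag{5.1}$$
This includes $\hat X=X$, and any error bounded by $\varepsilon$, even an adversarial one. By (P1), it also includes the state at an earlier deterministic time $t'\in[t-\theta,t]$, with $\theta\le1$ and $\varepsilon=C\sqrt\theta$, provided $\varpi_t$ is $\mathcal F_{t'}$-measurable. Sampling and delay are of this form.

**Theorem 5.1 (Regret and action gap).** *Assume* (H1)(H2) *with $s=2$. Consider either of the following cases:*

- *$h\in(0,1]$, $W\in C_b$ is arbitrary, and $K=\|r\|_{C^2}+\delta_W/h$;*
- *$h=0$, $W=v$, and $K=\|r\|_{C^2}$.*

*For an admissible pair from $x$ with an $\varepsilon$-proxy $\hat X$, put*
$$\mathcal R=v(x)-J,\qquad\mathcal G=\mathbb E\int_0^\infty e^{-\beta t}\int_UG_W^u(\hat X_t)\,\varpi_t(du)\,dt.$$
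*Then, with $C=C(d,M,\beta)$,*
$$\mathcal R\le C\mathcal G+CK(h+\varepsilon^2),\qquad\mathcal G\le C\mathcal R+CK(h+\varepsilon^2). \tag{5.2}$$
*Moreover, $\|W-v\|_\infty\le CKh$.*

*Proof.* In Steps 1–3 we assume (4.1) and prove (5.2) with $K$ replaced by $1$.

**Step 1. The regret at one scale.** Let $\rho\in(0,1]$ with $\tau=h/\rho^2\le\tau_0$, and put $\mathcal N_\rho=\mathcal I[k_\rho*G]$. The function $\varphi=k_\rho*W$ is within $C\rho^2$ of $v$. So (2.2) gives $\mathcal R=-\mathcal I[L\varphi+f]+O(\rho^2)$. By Lemma 4.1,
$$|\mathcal R-\mathcal N_\rho|\le C\tau\mathcal N_\rho+C\rho^2\mathcal I[E_\rho].$$
Again by (2.2), $|\mathcal I[L\Psi]|\le C$. Lemma 4.2 then gives $\mathcal I[E_\rho^2]\le C+C\rho^{-2}\mathcal N_\rho$. By the Cauchy–Schwarz inequality,
$$\rho^2\mathcal I[E_\rho]\le C\rho^2+C\rho\,\mathcal N_\rho^{1/2}.$$
For small $\tau_0$, Young's inequality now yields
$$\mathcal R\le C(\mathcal N_\rho+\rho^2),\qquad\mathcal I[S_\rho]\le C(\mathcal R+\rho^2). \tag{5.3}$$
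The constants do not depend on $\rho$.

**Step 2. Passing to the proxy.** Let $\hat{\mathcal I}$ be defined as $\mathcal I$, with $\hat X$ in place of $X$. Suppose $\rho\ge\varepsilon$, and let $\Phi$ be $k_\rho*G$ or $S_\rho$. Put $Z_t=\langle(X_t-\hat X_t)/\rho\rangle^p$. By (4.4),
$$cZ_t^{-1}\Phi^u(\hat X_t)\le\Phi^u(X_t)\le CZ_t\Phi^u(\hat X_t).$$
Given $(\hat X_t,\varpi_t)$, the conditional mean of $Z_t$ is at most $C$, by (5.1). By Jensen's inequality, that of $Z_t^{-1}$ is at least $1/C$. Hence
$$c\,\hat{\mathcal I}[\Phi]\le\mathcal I[\Phi]\le C\,\hat{\mathcal I}[\Phi]. \tag{5.4}$$

**Step 3. Absorption.** Take any $\rho'>\varepsilon+\sqrt{h/\tau_0}$, and let $\rho=A\rho'$ with $A\ge1$ to be chosen. Suppose first that $\rho\le1$. We use the first bound of (5.3) at scale $\rho'$, then Corollary 4.4, then the second bound of (5.3) at scale $\rho$. Passing between $\mathcal I$ and $\hat{\mathcal I}$ by (5.4), we get
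$$\begin{aligned}\mathcal R&\le C\hat{\mathcal I}[k_{\rho'}*G]+C\rho'^2\\&\le C\mathcal G+CA^{-\alpha}\hat{\mathcal I}[S_\rho]+C\rho'^2\\&\le C\mathcal G+CA^{-\alpha}(\mathcal R+\rho^2)+C\rho'^2.\end{aligned}$$
Here $C$ does not depend on $A$. Fix $A$ so that $CA^{-\alpha}\le\frac12$. Then $\mathcal R\le C\mathcal G+C\rho'^2$.

In the other direction, Corollary 4.4, (5.4) and (5.3) give
$$\mathcal G\le C\hat{\mathcal I}[S_\rho]\le C(\mathcal R+\rho'^2).$$
If $\rho>1$, both bounds hold because $0\le\mathcal R,\mathcal G\le C$. Now let $\rho'$ decrease to $\varepsilon+\sqrt{h/\tau_0}$.

**Step 4. Removing (4.1).** The quantities $v,q_W,\delta_W,K,\mathcal R,\mathcal G$ are all positively homogeneous of degree one in $(r,W)$. If $K=0$, they all vanish. In the second case of the theorem, dividing $r$ by $K$ gives (4.1). That case is therefore proved.

Now let $h>0$. We first show that
$$\|V_h^0-v\|_\infty\le C\|r\|_{C^2}h. \tag{5.5}$$
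Take a Borel map $\mathrm u:\mathbb R^d\to U$, and let $Y$ be the process that holds the action $\mathrm u(Y_{ih})$ on $[ih,(i+1)h)$. We have $|e^{-\beta t}P_t^ur(\cdot,u)-r(\cdot,u)|\le C\|r\|_{C^2}t$. So the payoff $J$ of $Y$ differs from the MDP payoff of $\mathrm u$ by at most $C\|r\|_{C^2}h$.

Choosing $\mathrm u$ optimal for the MDP gives $V_h^0\le v+C\|r\|_{C^2}h$. Next choose $\mathrm u$ to be a maximizer in (2.1). Apply the case already proved to $Y$, with $\hat X_t=Y_{ih}$ on $[ih,(i+1)h)$. Then $\mathcal G=0$ and $\varepsilon=C\sqrt h$, so $v-J\le C\|r\|_{C^2}h$. The MDP payoff of $\mathrm u$ is at most $V_h^0$, and (5.5) follows.

The contraction property gives $\|W-V_h^0\|_\infty\le h\delta_W/(1-\gamma)\le C\delta_W$. With (5.5), this shows $\|W-v\|_\infty\le C_0Kh$ for some $C_0\ge1$. Dividing $(r,W)$ by $C_0K$ gives (4.1), and Steps 1–3 apply. ∎

## 6. Convergence to the classical optimal control

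In this section constants may also depend on $s$, $\|r\|_{C^s}$ and $N$. We assume (H1)(H2), and also (H3) if $\lambda>0$. Let $h\in(0,1]$ and $\lambda\in[0,\frac12]$.

It remains to show that $V_h^\lambda$ nearly solves the unregularized Bellman equation. The volume argument at the end of the next proof follows [HWZ, PZZ].

**Lemma 6.1 (Residual of the regularized MDP).** *Let $W=V_h^\lambda$. The estimates* (3.1)–(3.2) *hold for $W$ around every point, uniformly in $h$ and $\lambda$. Moreover,*
$$\delta_W\le C\lambda|\ln\lambda|,\qquad\int_UG_W^u(x)\,\pi_h^{*,\lambda}(x,du)\le C\lambda|\ln\lambda|.$$

*Proof.* Write $q=q_W=r+\gamma L_h^uW-\beta_hW$, where $\beta_h=(1-\gamma)/h$. The contraction property gives $\|W\|_\infty\le C$, and (2.3) gives $\min_uq\le0\le\max_uq$. So Lemma 3.1 applies to a constant multiple of $W$ around every point.

For $\lambda>0$, the Gibbs variational principle turns (2.3) into
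$$\sup_a\{L_h^aW+f^a\}=0,\qquad\gamma f^a=\int r(\cdot,u)\,a(du)-\beta_hW-\lambda\,\mathrm{KL}(a\|\mu),$$
where $a$ ranges over measures of finite relative entropy. The entropy term is nonnegative, vanishes at $a=\mu$, and does not depend on $x$. Thus Proposition 3.3 applies with $\Lambda=C$. For $\lambda=0$ the same holds with Dirac masses and no entropy term, and the remaining claims are trivial.

Let $\lambda>0$. By (3.1) and (H3),
$$|q(x,u)-q(x,u')|\le C(|u-u'|+h^{\alpha/2}).$$
We also need a crude bound for very close actions. By (2.3) and (P2), $W$ is $Ch^{-1/2}$-Lipschitz. Drive the diffusions with actions $u$ and $u'$ by the same Brownian motion, taking $\sigma=\Sigma^{1/2}$. Their mean distance at time $h$ is at most $C\sqrt h\,|u-u'|$. Hence
$$|q(x,u)-q(x,u')|\le C|u-u'|/h.$$
Use the first bound if $|u-u'|\ge h^2$ and the second otherwise. This gives $|q(x,u)-q(x,u')|\le C|u-u'|^{\alpha/4}$ for $|u-u'|\le1$.

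Integrating over the ball of radius $\lambda^{4/\alpha}$ around a maximizer, we get
$$1=\int e^{q/\lambda}d\mu\ge c\,\lambda^{4N/\alpha}\exp\big(\max_uq/\lambda\big).$$
So $0\le\max_uq\le C\lambda|\ln\lambda|$. Finally, $\int q\,d\pi_h^{*,\lambda}=\lambda\,\mathrm{KL}(\pi_h^{*,\lambda}\|\mu)\ge0$, so the mean gap is at most $\max_uq$. ∎

**Theorem 6.2 (MDP feedback controls).** *Put $\mathfrak e=h^{s/2}+\lambda|\ln\lambda|$. Let $(X,\varpi)$ be admissible from $x$, with an $\varepsilon$-proxy $\hat X$ such that $\mathbb E[\varpi_t\mid\hat X_t]=\pi_h^{*,\lambda}(\hat X_t)$ for all $t$. Then*
$$0\le v(x)-J\le C\mathfrak e\,(1+\varepsilon^2/h).$$
*In particular, $0\le v-v[\pi_h^{*,\lambda}]\le C\mathfrak e$. Moreover, for some $\alpha>0$,*
$$\|V_h^\lambda-v\|_\infty\le C\mathfrak e,\qquad\|q_{V_h^\lambda}-q_0\|_\infty\le C\mathfrak e^{\alpha/(2+\alpha)}.$$

*Proof.* Let $r'=\omega_{\sqrt h}*r$, where the convolution is in $x$. Then $\|r-r'\|_\infty\le Ch^{s/2}$ and $\|r'\|_{C^2}\le Ch^{s/2-1}$. Keep $W=V_h^\lambda$ fixed and replace $r$ by $r'$. This changes each of $v$, $J$, $G_W$ and $\delta_W$ by at most $Ch^{s/2}$.

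By Lemma 6.1, the quantities in Theorem 5.1 for the reward $r'$ satisfy $Kh\le C\mathfrak e$ and $\mathcal G\le C\mathfrak e$. That theorem gives the bounds on $v(x)-J$ and on $V_h^\lambda-v$. Taking $\hat X=X$ and $\varepsilon=0$ gives the bound on $v-v[\pi_h^{*,\lambda}]$.

For the last estimate we may assume $\mathfrak e<1$, since both advantages are bounded. Put $\rho=\mathfrak e^{1/(2+\alpha)}\ge\sqrt h$. By (3.1) and $v\in C^{2,\alpha}$, the polynomial $Q_x$ of $W$ and the Taylor polynomial of $v$ differ by at most $C\rho^{2+\alpha}$ on $B_\rho(x)$. So their derivatives at $x$ differ by at most $C\rho^\alpha$. The second bound in (3.1) gives $|L_h^uW-L^uv|\le C\rho^\alpha$, and the claim follows. ∎

**Remark 6.3 (Sampled execution).** The hypothesis on $\varpi$ allows drawing an action from $\pi_h^{*,\lambda}$ every $h'$ units of time and holding it. Then $\varepsilon=C\sqrt{h'}$, and the loss is at most $C\mathfrak e$ for all $h'\le h$. If $s=2$ and $\lambda=0$, the loss is $O(h+\varepsilon^2)$ for every $\varepsilon$.

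**Remark 6.4 (Comparison to [PZZ]).** Theorem 6.2 measures performance against the classical problem, as does the main theorem of [PZZ]. That paper also compares the discrete and continuous *regularized* problems at fixed $\lambda>0$. That comparison is not addressed here. Uniform ellipticity is used throughout both papers.

## Appendix A. Remarks on sharpness

In the first two examples the reward depends on $h$ or $\lambda$, but the constants in (H1)–(H3) do not. They complete the proof of Theorem 1.1.

**The term $h^{s/2}$.** Take $d=1$, $U=[1,2]$, $b=0$, $\Sigma=2u$ and $\lambda=0$. Put $\theta_u=(1-e^{-u})/u$ and $\bar g=(\theta_1-\theta_2)/\pi>0$. Define
$$r(x,u)=h^{s/2}\Big[(1-\gamma e^{-u})\cos(x/\sqrt h)-\tfrac12\bar g\,(2-u)\Big].$$
Then $\|r\|_{C^s}\le C$. For $W=h^{1+s/2}\cos(x/\sqrt h)$ we have $P_h^uW=e^{-u}W$, so $q_W=-\frac12\bar g\,h^{s/2}(2-u)$. Hence $W=V_h^0$, and the unique optimal MDP policy is $u\equiv2$. Its continuous-time value is
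$$v[\pi_h^{*,0}](x)=\frac{h^{s/2}(1-\gamma e^{-2})\cos(x/\sqrt h)}{\beta+2/h}=O(h^{1+s/2}).$$

The function $g=\max(\theta_1\cos,\theta_2\cos)$ has mean $\bar g$. Let $\psi$ be periodic with $\psi''=\bar g-g$, and put $\varphi=h^{1+s/2}\psi(x/\sqrt h)$. Use the feedback $u=1$ where $\cos(x/\sqrt h)\ge0$, and $u=2$ elsewhere. For this choice,
$$L^u\varphi+r=h^{s/2}\big[u\bar g-\tfrac12\bar g(2-u)+O(h)\big]\ge h^{s/2}\big(\tfrac12\bar g-Ch\big).$$
By (2.2), $v-v[\pi_h^{*,0}]\ge ch^{s/2}$ for small $h$.

**The term $\lambda|\ln\lambda|$.** Take uncontrolled dynamics, $U=[0,1]$ with Lebesgue measure, and $r(u)=(\lambda|\ln\lambda|-u)_+$. For every $h$, the policy has density proportional to $e^{r/\lambda}$. This weight has mass at most $1$ on $\{r>0\}$ and at least $\frac12$ on $\{r=0\}$. So the loss is at least $\lambda|\ln\lambda|/(3\beta)$.

**The term $\varepsilon^2$.** Let $X$ be an uncontrolled Brownian motion, $U=[-1,1]$ and $r=-(u-\sin x)^2$. Then $v=0$, and the optimal feedback is $\sin x$ for every $h\ge0$. Applying it to $\hat X=X+\varepsilon$ loses
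$$\mathbb E\int_0^\infty e^{-\beta t}\big(\sin(X_t+\varepsilon)-\sin X_t\big)^2dt\ge c\varepsilon^2$$
for small $\varepsilon$.
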